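# How Many Smooth Signals Does Fair Clustering Need? A Sharp Threshold Below the Limit of Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fair clustering from noisy smooth signals on an unobserved graph. The graph is a block model with sensitive groups, $D$ nodes and degree $\Delta=D^{\alpha+o(1)}$. Every node has its own unknown noise level. For $\alpha<1/2$, we determine the limit of the minimax clustering error as a function of the number of signals. With vanishing noise, the error drops from that of random guessing to zero at $2\rho(\alpha)\Delta^2\ln D$ signals, where $\rho(\alpha)=(1-\sqrt\alpha)^2$ for $\alpha\le1/4$ and $\rho(\alpha)=1/2-\alpha$ otherwise. With heterogeneous noise, each node has its own threshold, and one polynomial-time algorithm attains all of them. Graph learning has a strictly larger threshold, $2(1-\alpha)\Delta^2\ln D$. Between the two, every node can be clustered correctly, although no graph estimator can guarantee a nonvanishing F1-score. For $\Delta\ge\sqrt D$, the sample complexity of clustering has order $D$.

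## I. Introduction

Fair clustering asks for a partition in which each sensitive group has the same share of every cluster [2]. When a similarity graph is available, fair spectral clustering (FSC) recovers such a partition in a variant of the stochastic block model (vSBM) [3].

Often only signals on the nodes are available. Zhang and Wang [1] bound the error of FSC by the error of the estimated graph, and use this bound to argue that an accurate graph is needed. They then combine node-adaptive denoising, graph learning and clustering. Their method is tested on smooth Gaussian signals over a vSBM graph with heterogeneous noise.

Their analysis does not involve the number of signals, and it leaves three questions open. (i) How many signals does the best method need, and which nodes suffer when the noise is uneven? (ii) Is an accurate graph necessary, or only sufficient? (iii) Does constructing a graph gain anything over using the principal components of the data?

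We answer these questions in the signal model of [1]. The contributions are as follows.

- We find the sharp sample threshold of every node, and hence the limiting minimax error, for $\alpha<1/2$ (Theorem 1). The lower bound holds for all estimators.
- We give a polynomial-time algorithm that attains these thresholds without knowing the degree, the edge probabilities or the noise levels.
- We find the sharp threshold for learning a positive fraction of the edges (Theorem 2). Exact fair clustering can be possible when no graph estimate asymptotically improves on the empty graph.
- We show that graph construction saves a polynomial factor over principal components when $\alpha<1/2$ (Proposition 1). When $\Delta\ge\sqrt D$, the sample covariance already achieves the optimal order (Theorem 3).

**Organization:** Sections II and III cover related work and background. Section IV states the results, Section V gives the algorithm, and Section VI concludes. The proofs are in the appendices.

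**Notations:** Vectors and matrices are bold. We write $\ell=\ln D$, $\mathbf e_i$ for a coordinate vector, and $\mathbf\Pi=\mathbf I-\mathbf{11}^\top/D$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_1$ is the total variation norm of a signed measure. The symbol $\tilde O$ hides powers of $\ell$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $D^{-\omega(1)}$. Limits are taken as $D\to\infty$, and estimates are uniform over nodes and admissible noise levels.

## II. Related Work

### A. Graph Learning for Fair Clustering

Graph learning from smooth signals was developed in [4], [5]. Estimation from Gaussian free field samples is studied in [6], and lower bounds for Gaussian model selection appear in [7]. Tarzanagh, Balzano and Hero [8] prove consistency of a joint estimator of a graph and its fair communities. The guarantees in [1], [8] concern regimes in which the graph is also estimated well.

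### B. Clustering Without Observed Edges

Blind community detection clusters the leading eigenvectors of a sample covariance [9]–[12]. The idea that communities may be easier to learn than edges comes from this literature, which gives sufficient conditions under several signal models.

Sharp or nearly sharp results are known for a mean-field Ising model [13], for an Ising model on a block model of logarithmic degree [14], and for binary chains on a dense random graph [15]. The last of these leaves sparse graphs open. To our knowledge, no sharp clustering threshold was known for smooth Gaussian signals on a hidden sparse graph, even without sensitive groups.

## III. Background

### A. The Fair Block Model

Fix $K\ge2$ and $S\ge1$. The $D$ nodes form known groups $\mathcal D_1,\dots,\mathcal D_S$ of equal size. A label vector $\mathbf z\in[K]^D$ defines clusters $\mathcal C_1,\dots,\mathcal C_K$. It is drawn uniformly subject to exact fairness: each *cell* $\mathcal C_k\cap\mathcal D_s$ has $D/(KS)$ nodes.

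Given $\mathbf z$, pairs of nodes are joined independently. The probability $\Pr(i,j)$ is given by the following table, where $a>b>c>d>0$ have fixed ratios [3].

| | Same cluster | Different clusters |
|---|---|---|
| Same group | $a$ | $b$ |
| Different groups | $c$ | $d$ |

Edges receive independent weights from a fixed law on $(0,1]$ whose support contains $1$. This includes unweighted graphs and, after rescaling, the random weights of [1]. Let $\mathcal E$ be the edge set, $\mathbf W$ the weight matrix, and $\Delta$ the expected weighted degree.

### B. Noisy Smooth Signals

Put $\mathbf L^*=(\mathrm{diag}(\mathbf{W1})-\mathbf W)/\Delta$, so that $\mathbb E\,\mathrm{Tr}\,\mathbf L^*=D$. Following [1], [4], we observe $\mathbf X\in\mathbb R^{D\times N}$. Given the graph, its columns are independent with law

$$
\mathcal N\big(\mathbf 0,\ (\mathbf L^*)^\dagger+\mathbf\Sigma\big),\qquad \mathbf\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_D^2).
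$$

We call $v_i=1+\sigma_i^2$ the *level* of node $i$. It is asymptotically the variance of that node's signal.

The clustering error $\mathrm{CE}$ is the fraction of wrong labels under the best permutation of $[K]$. The F1-score of an estimated edge set is $\mathrm{FS}=2|\widehat{\mathcal E}\cap\mathcal E|/(|\widehat{\mathcal E}|+|\mathcal E|)$.

## IV. Model Formulation and Main Results

### A. How Many Signals Are Needed?

**Assumption 1.** $\Delta=D^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$.

**Assumption 2.** There are deterministic nominal levels $\bar v_i\in[v_-,v_+]$, with $1\le v_-\le v_+$ fixed. Their empirical distribution converges weakly to a law $\nu$ whose support contains $v_-$. The true vector $\mathbf v$ is an unknown point of $\mathcal B=\prod_i[\bar v_i,\bar v_i+1/\ell]$.

The nominal levels may depend arbitrarily on the sensitive groups. Our lower bounds hold even if they are known, and our algorithm does not use them. Define

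$$
\mathcal R=\inf_{\hat{\mathbf z}}\sup_{\mathbf v\in\mathcal B}\mathbb E\,\mathrm{CE},
\qquad
\rho=\rho(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0<\alpha\le 1/4,\\ 1/2-\alpha,&1/4<\alpha<1/2.\end{cases}
$$

**Theorem 1.** Suppose $\alpha<1/2$ and $N/(2\Delta^2\ell)\to\tau\in(0,\infty)$. Fix $\epsilon\in(0,1)$.

(i) With probability tending to one, Algorithm 1 correctly labels every node with $\tau\ge(1+\epsilon)\rho\,v_-\bar v_i$, up to one common permutation.

(ii) Let $\mathcal H$ be a deterministic set of nodes with $\tau\le(1-\epsilon)\rho\,v_-\bar v_i$, and let $|\mathcal H|\to\infty$. For every estimator there is $\mathbf v\in\mathcal B$ for which the expected fraction of correct labels in $\mathcal H$, under the best permutation, is at most $1/K+o(1)$.

(iii) If $\nu$ has no atom at $\tau/(\rho v_-)$, then

$$
\lim_{D\to\infty}\mathcal R=\Big(1-\frac1K\Big)\,\nu\Big\{v:\ v>\frac{\tau}{\rho(\alpha)\,v_-}\Big\}.
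$$

*Proof.* Parts (i) and (ii) are proved in Appendices C and B, respectively. For (iii), run Algorithm 1 and give independent uniform labels to the nodes not covered by (i). Compare the resulting error with (ii), and let $\epsilon\to0$. ∎

Thus node $i$ passes from chance to certainty at

$$
N_i^*=2\rho(\alpha)\,v_-\bar v_i\,\Delta^2\ln D .
$$

If $\tau>\rho v_-v_+$, the entire fair partition is recovered. Given $\Delta$, the thresholds do not depend on $K$, $S$ or the ratios of $a,b,c,d$.

**Remark 1.** Suppose group $s$ has a common nominal level $v^{(s)}$. Its threshold is then $\tau=\rho v_-v^{(s)}$. There are therefore sample sizes at which a clean group is labeled perfectly while a noisy group can only be guessed. The output can still be balanced, since random labels are asymptotically balanced.

Pooling the groups helps the noisy one. From its own rows alone it needs $\tau\ge\rho\,(v^{(s)})^2$. Indeed, those rows do not depend on the noise elsewhere, so (ii) applies with all nominal levels equal to $v^{(s)}$.

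### B. Is an Accurate Graph Necessary?

**Theorem 2.** Let $\alpha$ and $N$ be as in Theorem 1.

(i) If $\tau<(1-\alpha)v_-^2$, then, even when $\mathbf z$ is known,

$$
\sup_{\widehat{\mathcal E}}\inf_{\mathbf v\in\mathcal B}\mathbb E\,\mathrm{FS}\to0,
\qquad
\inf_{\widehat{\mathbf W}}\sup_{\mathbf v\in\mathcal B}\frac{\mathbb E\|\widehat{\mathbf W}-\mathbf W\|_F^2}{\mathbb E\|\mathbf W\|_F^2}\to1 .
$$

(ii) If $\tau>(1-\alpha)v_-^2$, thresholding sample correlations gives $\mathrm{FS}=\Omega(1)$ with probability tending to one.

*Proof.* See Appendix D. ∎

Consequently, when

$$
\rho(\alpha)\,v_-v_+<\tau<(1-\alpha)\,v_-^2,
$$

the fair clustering is exactly recoverable while the empty graph is an asymptotically minimax graph estimate. This window is nonempty for every $\alpha<1/2$ when the nominal noise is homogeneous. The ratio of its endpoints is then $4$ at $\alpha=1/3$, and it diverges as $\alpha\to1/2$.

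### C. When Does Graph Construction Help?

Let $\mathcal T$ be the space of vectors that are constant on clusters and orthogonal to $\mathbf 1$. A spectral embedding aims to recover this space.

**Proposition 1.** If $N=o(D)$, the largest squared projection onto $\mathcal T$ of a unit vector in the column span of $\mathbf X$ is $O_{\mathbb P}(N/D)$.

**Theorem 3.** Suppose $\Delta\ge\sqrt D$. If $N/D\to0$, then $\mathcal R\to1-1/K$. If $N/D\to\infty$, then $\mathcal R\to0$, and FSC on the sample covariance with its diagonal removed is consistent.

*Proof.* See Appendices B and D. ∎

Principal components lie in the column span of $\mathbf X$. They therefore need order $D$ signals to correlate with $\mathcal T$, whereas Algorithm 1 needs only $D^{2\alpha+o(1)}$ for $\alpha<1/2$.

### D. Connections to Existing Works

*1) Sparse detection:* The function $\rho$ is the boundary of Ingster [16] and Donoho and Jin [17] for detecting $D^\alpha$ nonzero means among $D$ Gaussians. It also governs detection in sparse regression [18], [19]. Intuitively, labeling a node requires only detecting where its neighbors concentrate, while graph learning requires locating them.

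Those results do not apply directly here. Since $N\ll D$, the sample correlations form a singular matrix, and changing one edge changes the whole covariance. Our converse moves edges one at a time and shows that each move costs $o(1/\Delta)$ in total variation. It combines likelihood truncation, familiar from sparse detection, with a conditional Poincaré inequality.

*2) Nonlinear spectral methods:* Applying an entrywise function before taking eigenvectors is known to help in sparse PCA [20] and in spiked matrix models [21]. Refinement by voting is standard for block models [22]. The new ingredient is a concentration bound for a sharply peaked kernel of dependent signals (Lemma 5), which is accurate enough to reach the threshold.

## V. The Proposed Algorithm

### A. Algorithm

Set aside $\lceil N/\ell\rceil$ signals. In this section and Appendix C, $N$ denotes the number remaining, which does not change $\tau$. Put

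$$
\hat\alpha=\frac{\ln N}{2\ell},\qquad \theta=\sqrt{2\rho(\hat\alpha)\ell},\qquad
f(x)=\Big(1+\frac{D}{\sqrt N}\,e^{\theta^2/2-\theta x}\Big)^{-1}.
$$

Note that $\hat\alpha\to\alpha$.

**Algorithm 1.** The inputs are $\mathbf X$, the groups and $K$.

1. *Estimate the levels.* Let $\hat v_i$ be the mean square of node $i$ over the signals set aside.
2. *Select clean anchors.* Cut the real line into intervals of length $\ell^{-2}$, with a uniformly random offset. Consider the sets $\{i\in\mathcal D_s:\hat v_i\in I\}$, over groups $s$ and intervals $I$, that have at least $D/\ell^3$ nodes. Let $\mathcal A$ be one with the lowest interval.
3. *Construct the graph.* Add the same independent $\mathcal N(\mathbf 0,\mathbf I_N/D)$ vector to every row of the remaining data. Normalize the rows to unit vectors $\mathbf u_i$. Set $\widehat W_{ij}=f(\sqrt N\,\mathbf u_i^\top\mathbf u_j)$ for $i\ne j$, and $\widehat W_{ii}=0$.
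4. *Cluster the anchors.* Center the rows and columns of $\widehat{\mathbf W}_{\mathcal{AA}}$. Apply a constant-factor $k$-means approximation to the rows of its top $K-1$ eigenvectors.
5. *Vote.* Repeat $\lceil\ell\rceil$ times: simultaneously give every node the label of the current anchor cluster to which its average weight is largest.

The embedding in Step 4 is supported on one group and sums to zero, so it satisfies the linear fairness constraint of [3]. The vector added in Step 3 only makes the covariance well conditioned.

### B. Complexity Analysis

Step 3 costs $O(D^2N)$, the eigenvectors cost $O(D^3)$, and Step 5 costs $O(D^2\ell)$. Constant-factor $k$-means also takes polynomial time.

## VI. Conclusion

We determined how many noisy smooth signals each node needs in order to be placed in its fair cluster when $\alpha<1/2$. In this range, constructing a graph gives a polynomial gain over principal components, although the constructed graph need not resemble the true one.

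The sharp converse uses an uncertainty of $1/\ln D$ in the noise variances. We have not proved the same constant for exactly known noise. For $\Delta\ge\sqrt D$ we determine only the order of the sample complexity, and subpolynomial degrees are not covered.

## Appendix A: Preliminaries

We use three standard facts.

**(F1)** For a locally Lipschitz function $F$ of a standard Gaussian vector, $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|^2$. Moreover, for $p\ge2$ and an absolute constant $C$, $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_{L^p}$ [23].

**(F2)** Let $\mathbf Z_i$ be matrix martingale differences of size at most $D\times D$ with $\|\mathbf Z_i\|\le B$. Consider the event that $\|\sum\mathbf Z_i\|\ge x$ while both $\|\sum\mathbb E_{i-1}\mathbf Z_i\mathbf Z_i^\top\|$ and $\|\sum\mathbb E_{i-1}\mathbf Z_i^\top\mathbf Z_i\|$ are at most $V$. Its probability is at most $2D\exp(-x^2/(2V+2Bx/3))$ [24].

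**(F3)** For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

For $\alpha<1/2$, put $t=t(\alpha)=\min\{1,\sqrt\alpha/(1-\sqrt\alpha)\}$. Direct substitution gives

$$
\rho t(1+t)=t-\alpha(1+t),\qquad \rho(1+2t)\le1-\alpha,\qquad \rho(1+2t-t^2)=1-2\alpha. \tag{1}
$$

Let $\delta=\ell/\sqrt\Delta$ and $\bar{\mathbf L}=\mathbb E[\mathbf L^*\mid\mathbf z]$. Call a graph *typical* if its scaled Laplacian satisfies $\|\mathbf L-\bar{\mathbf L}\|\le2\delta$. Write $\mathbf G=\mathbf L^\dagger$ and $\mathbf g_j=\mathbf{Ge}_j$.

**Lemma 1.** Fix $\mathbf z$.

(i) W.o.p., $\|\mathbf L^*-\bar{\mathbf L}\|\le\delta$ and every node has $O(\Delta)$ neighbors.

(ii) For a typical graph, the eigenvalues of $\mathbf G$ on $\mathbf 1^\perp$ are $\Theta(1)$, and $\|\mathbf g_j-\mathbf e_j\|=O(\delta)$.

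(iii) If $\alpha<1/2$, then w.o.p. $G_{ij}=(1+O(\delta))W_{ij}/\Delta+\tilde O(\Delta^{-2})$ for all $i\ne j$.

*Proof.* Part (i) follows from Chernoff's bound and (F2) with $B,V=O(1/\Delta)$.

All off-diagonal entries of $-\bar{\mathbf L}$ are $\Theta(1/D)$. Hence the eigenvalues of $\bar{\mathbf L}$ on $\mathbf 1^\perp$ are bounded away from $0$ and $2$, and $\|\bar{\mathbf L}\mathbf e_j-\mathbf e_j\|=O(D^{-1/2})$. Part (ii) now follows from $\mathbf{\Pi e}_j=\mathbf g_j+\mathbf G(\mathbf{Le}_j-\mathbf e_j)$.

For (iii), let $\mathbf D=\mathrm{diag}(\mathbf{W1})$, whose diagonal entries are $\Delta(1+O(\delta))$. Let $\mathbf P=\mathbf D^{-1}\mathbf W$ have stationary vector $\boldsymbol\pi$. Multiplication by $\mathbf L^*$ verifies the usual random-walk expansion

$$
\mathbf G=\mathbf\Pi\Big[\Delta\sum_{m\ge0}(\mathbf P^m-\mathbf 1\boldsymbol\pi^\top)\mathbf D^{-1}\Big]\mathbf\Pi .
$$

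The terms decay geometrically, because $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ is within $O(\delta)$ of $\mathbf I-\bar{\mathbf L}$. So $O(\ell)$ terms suffice up to an error $O(1/D)$.

Since $\Delta^2/D=D^{-\Omega(1)}$, w.o.p. any two nodes have at most $\ell$ common neighbors. The off-diagonal entries of $\mathbf P^2$ are then $O(\ell/\Delta^2)$. The same holds for all entries of $\mathbf P^3$, because $(\mathbf P^3)_{ij}\le\max_{k\ne j}(\mathbf P^2)_{kj}+P_{ij}(\mathbf P^2)_{jj}$. Entries of higher powers are averages of these.

Thus the bracket has the claimed off-diagonal entries and a bounded diagonal. Its row and column averages are $\tilde O(\Delta^{-2})$, so the projections preserve the estimate. ∎

Finally, let $\Lambda$ be the likelihood ratio of $N$ samples of $\mathcal N(\mathbf 0,\mathbf I+\mathbf B)$ against $\mathcal N(\mathbf 0,\mathbf I)$, where $\|\mathbf B\|=o(1)$. For fixed $q\in(0,1]$, Gaussian integration gives

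$$
\mathbb E_0\Lambda^{1+q}=\big[\det(\mathbf I+\mathbf B)^q\det(\mathbf I-q\mathbf B)\big]^{-N/2}
=\exp\Big((1+o(1))\frac{q(1+q)}4N\|\mathbf B\|_F^2\Big). \tag{2}
$$

Pinsker's inequality gives

$$
\mathbb E_0|\Lambda-1|=O(\sqrt N\|\mathbf B\|_F). \tag{3}
$$

## Appendix B: Lower Bounds for Clustering

We treat two cases together. In the *sparse case* of Theorem 1, call node $i$ *hard* if $\tau\le(1-\epsilon)\rho v_-\bar v_i$. In the *dense case*, where $\Delta\ge\sqrt D$ and $N=o(D)$, call every node hard.

Draw the $v_j$ independently from the symmetric triangular densities $\phi_j$ on $[\bar v_j+1/(2\ell),\bar v_j+1/\ell]$. It suffices to prove the lower bounds on average over this prior.

**Lemma 2 (one hidden edge).** Fix a typical graph, a hard node $i$, and $w\in(0,1]$. Let $\mathcal J\not\ni i$ be a set of at least $D/(2KS)$ non-neighbors of $i$. Add an edge of weight $w$ from $i$ to a uniform node of $\mathcal J$. Let $Q_{\mathcal J}$ be the resulting law of $\mathbf X$, averaged over $\mathbf v$. There is a law $Q_0$, not depending on $\mathcal J$, such that uniformly

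$$
\|Q_{\mathcal J}-Q_0\|_1=o(1/\Delta).
$$

*Proof.* *1) Hiding the change of degree.* Put $\kappa=w/(\Delta+2w)$. Set $\chi=1$ in the sparse case and $\chi=0$ in the dense case. Let $P_j$ be the law of $\mathbf X$ with the added edge $ij$ and levels $\mathbf v+\chi\kappa\mathbf e_j$. Define

$$
\omega_j=\frac1{|\mathcal J|}\min\Big\{2,\frac{\phi_j(v_j+\chi\kappa)}{\phi_j(v_j)}\Big\}=O(1/D).
$$

If $\chi=0$, then $Q_{\mathcal J}=\mathbb E_{\mathbf v}\sum_j\omega_jP_j$ and $\sum_j\omega_j=1$.

If $\chi=1$, a change of variable gives the same representation up to a missing mass of

$$
\int(\phi_j(x+\kappa)-2\phi_j(x))_+\,dx=O(\ell^2\kappa^2).
$$

Indeed, the integrand is $O(\ell^2\kappa)$, and it vanishes except within $O(\kappa)$ of the endpoints. By independence, $\mathbb E|\sum_j\omega_j-1|=O(D^{-1/2}+\ell^2\kappa^2)$. Both errors are $o(1/\Delta)$.

It is therefore enough to find, for each $\mathbf v$, a law $P_0$ not depending on $\mathcal J$ with

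$$
\Big\|\sum_j\omega_j(P_j-P_0)\Big\|_1=o(1/\Delta). \tag{4}
$$

*2) The reference law.* By the Sherman–Morrison formula on $\mathbf 1^\perp$, the new edge subtracts $\kappa_j(\mathbf g_i-\mathbf g_j)(\mathbf g_i-\mathbf g_j)^\top$ from $\mathbf G$, where

$$
\kappa_j=\frac{w}{\Delta+w(G_{ii}+G_{jj}-2G_{ij})}=\kappa+O(\delta/\Delta^2).
$$

Let $P_0$ be the Gaussian law with independent columns of covariance $\mathbf C=\mathbf G+\mathbf\Sigma-\kappa\mathbf g_i\mathbf g_i^\top$. Since $\mathbf g_i\mathbf g_i^\top\preceq G_{ii}\mathbf G$, we have $\mathbf C\succeq\mathbf G/2+\mathbf I/(2\ell)$.

Put $\mathbf a_j=\mathbf C^{-1/2}\mathbf g_j$ and $\mathbf b_j=\chi\mathbf C^{-1/2}\mathbf e_j$. The two matrices with these columns have spectral norm at most some $\beta\ge1$. We may take $\beta=O(\sqrt\ell)$ in the sparse case and $\beta=O(1)$ in the dense case. In both cases $\|\mathbf a_j\|=O(1)$.

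By (3), replacing $\kappa_j$ by $\kappa$ changes $P_j$ by $O(\sqrt N\delta/\Delta^2)=o(1/\Delta)$. Make this replacement. Then $\mathbf Y=\mathbf C^{-1/2}\mathbf X$ is standard Gaussian under $P_0$. Under $P_j$ its columns have covariance $\mathbf I+\mathbf B_j$, where

$$
\mathbf B_j=\kappa\big(\mathbf a_i\mathbf a_j^\top+\mathbf a_j(\mathbf a_i-\mathbf a_j)^\top+\mathbf b_j\mathbf b_j^\top\big).
$$

Let $\Lambda_j=dP_j/dP_0$. Take $(q,M)=(t,D/\Delta)$ in the sparse case and $(q,M)=(1,\infty)$ in the dense case, reading $M^0=1$. Put $m_q=\max_j\mathbb E_0\Lambda_j^{1+q}$.

*3) Fluctuations of the mixture.* Let $\mathbf u=\mathbf a_i/\|\mathbf a_i\|$, and let $\mathcal U$ be the $\sigma$-field generated by $\mathbf u^\top\mathbf Y$. Put $F=\sum_j\omega_j\min(\Lambda_j,M)$. The left side of (4) is at most

$$
2\sum_j\omega_j\mathbb E_0(\Lambda_j-M)_+
+\sum_j\omega_j\mathbb E_0\big|\mathbb E_0[\Lambda_j\mid\mathcal U]-1\big|
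+\sqrt{\mathbb E_0\mathrm{Var}(F\mid\mathcal U)}. \tag{5}
$$

The first term is $O(M^{-q}m_q)$.

For the second term, $\mathbb E_0[\Lambda_j\mid\mathcal U]$ is the likelihood ratio of $\mathbf u^\top\mathbf Y$. We have $|\mathbf u^\top\mathbf B_j\mathbf u|=O(\kappa\beta)(|\mathbf u^\top\mathbf a_j|+|\mathbf u^\top\mathbf b_j|)$. By (3) and Cauchy–Schwarz over $j$, this term is $O(\beta^2\kappa\sqrt{N/D})$.

For the third term, apply the Poincaré inequality to the components of $\mathbf Y$ orthogonal to $\mathbf u$. We have $\nabla\Lambda_j=\Lambda_j\mathbf B_j(\mathbf I+\mathbf B_j)^{-1}\mathbf Y$. Projection onto $\mathbf u^\perp$ removes the summand $\mathbf a_i\mathbf a_j^\top$ of $\mathbf B_j$. Hence the relevant gradient of $F$ is the projection of

$$
\kappa\sum_j\omega_j\Lambda_j\,1\{\Lambda_j<M\}\,(\mathbf a_j\mathbf p_j^\top+\mathbf b_j\mathbf r_j^\top),
$$

where $\mathbf p_j=\mathbf Y^\top(\mathbf I+\mathbf B_j)^{-1}(\mathbf a_i-\mathbf a_j)$ and $\mathbf r_j=\mathbf Y^\top(\mathbf I+\mathbf B_j)^{-1}\mathbf b_j$. Its squared Frobenius norm is at most

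$$
2\kappa^2\beta^2M^{1-q}\sum_j\omega_j^2\Lambda_j^{1+q}\big(\|\mathbf p_j\|^2+\|\mathbf r_j\|^2\big).
$$

After normalization, $\Lambda_j^{1+q}dP_0$ is a centered Gaussian law with column covariance at most $2\mathbf I$. So the last expression has expectation $O(\kappa^2\beta^4NM^{1-q}m_q/D)$. Altogether, (5) is

$$
O\Big(M^{-q}m_q+\beta^2\kappa\sqrt{N/D}\,\big(1+\sqrt{M^{1-q}m_q}\big)\Big). \tag{6}
$$

*4) The exponent.* In the dense case, $N\|\mathbf B_j\|_F^2=O(N/\Delta^2)=o(1)$. Thus $m_1=O(1)$, and (6) is $o(1/\Delta)$.

In the sparse case, Lemma 1 gives $\|\mathbf{Ce}_j-v_j\mathbf e_j\|=O(\delta)$. Since $\|\mathbf C^{-1}\|\le2\ell$, it follows that $\mathbf b_j^\top\mathbf b_k=1\{j=k\}/v_j+o(1)$ and $\|\mathbf a_j-\mathbf b_j\|=o(1)$. Therefore

$$
\|\mathbf B_j\|_F^2=(2+o(1))\frac{\kappa^2}{v_iv_j}. \tag{7}
$$

By (2) and the hardness of $i$, $m_t\le D^{(1-\epsilon)\rho t(1+t)+o(1)}$. The first identity in (1) now gives

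$$
M^{-t}m_t\le D^{-\alpha-\Omega(1)},\qquad M^{1-t}m_t/D\le D^{-2\alpha-\Omega(1)}.
$$

Since $\beta^2\kappa\sqrt N=\tilde O(1)$ and $\alpha<1/2$, (6) is again $o(1/\Delta)$. ∎

**Lemma 3 (exchanging two labels).** Let $i,i'$ be hard nodes in the same group, and let $\mathbf z'$ be $\mathbf z$ with their labels exchanged. The laws of $\mathbf X$ given $\mathbf z$ and given $\mathbf z'$ are at total variation distance $o(1)$, uniformly.

*Proof.* Let $k\ne k'$ be the two labels, and remove $i,i'$ from their cells. For each $s$, the cells $(k,s)$ and $(k',s)$ still have equal sizes.

Generate the graph under $\mathbf z$ in two stages. First draw the graph outside $\{i,i'\}$, the entry $W_{ii'}$, and a list of the remaining edges. The list records only each edge's source ($i$ or $i'$), weight and target cell. Then choose the endpoints uniformly in their cells, without repetition for each source. Exchanging $k$ and $k'$ in all target cells produces exactly the graph law under $\mathbf z'$.

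Make this exchange one list entry at a time. W.o.p. the list has $O(\Delta)$ entries. Any rearrangement of endpoints, with one edge omitted, changes $\mathbf W$ by $O(\sqrt\Delta)$ in spectral norm and each degree by at most $2$. By Lemma 1(i), w.o.p. all these graphs are typical.

In two consecutive distributions, the unchanged list entries have the same joint law of endpoints. Condition on them. The remaining endpoint is uniform in one of two sets, each of size at least $D/(2KS)$. By Lemma 2, the two signal laws differ by $o(1/\Delta)$. Summing over the list proves the claim. ∎

*Proof of Theorem 1(ii) and the lower bound in Theorem 3.* In the dense case take $\mathcal H=[D]$. Fix a group $s$ and labels $k,l$. Put $\mathcal H_s=\mathcal H\cap\mathcal D_s$, $m=|\mathcal H_s|$, $\psi_i=1\{z_i=k\}-1/K$, and

$$
Y_{skl}=\sum_{i\in\mathcal H_s}1\{\hat z_i=l\}\,\psi_i .
$$

Let $\varphi\in[0,1]$ be any statistic of the data. The prior on $\mathbf z$ is exchangeable within groups. So for distinct $i,j,i',j'\in\mathcal H_s$, Lemma 3 gives

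$$
\mathbb E[\varphi\psi_i\psi_j]=\mathbb E[\varphi\psi_{i'}\psi_{j'}]+o(1).
$$

Average over $i',j'$. By the hypergeometric variance bound,

$$
\mathbb E[\varphi\psi_i\psi_j]\le\mathbb E\Big(\frac1m\sum_{i'\in\mathcal H_s}\psi_{i'}\Big)^2+O(1/m)+o(1)=O(1/m)+o(1).
$$

Taking $\varphi=1\{\hat z_i=\hat z_j=l\}$ yields $\mathbb EY_{skl}^2=o(|\mathcal H|^2)$. Under any permutation, the number of correct labels in $\mathcal H$ is at most $|\mathcal H|/K+\sum_{s,k,l}|Y_{skl}|$. Its expectation is therefore at most $(1/K+o(1))|\mathcal H|$. ∎

## Appendix C: Proof of Theorem 1(i)

Let $Z$ be standard normal, $h(x)=\mathbb Ef(x+Z)$, and $h_0=h(0)$.

**Lemma 4.**

(i) We have $0<f<1$, $0<f'\le\theta f$ and $|f''|\le\theta^2f$. Changing the mean and variance of a Gaussian $T$ by at most $x$ changes $\ln\mathbb Ef(T)$ and $\ln\mathbb Ef(T)^2$ by $O(\ell x)$.

(ii) $h_0\le\sqrt N/D$ and $\mathbb Ef(Z)^2\le1/D$.

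(iii) For fixed $\eta>0$, $h((1+\eta)\theta)\ge D^{-\alpha+\Omega(1)}$.

*Proof.* Part (i) follows from $f'=\theta f(1-f)$ and the heat equation.

Put $\hat f(x)=D^{\hat\alpha-1}e^{\theta x-\theta^2/2}$, so that $\frac12\min(1,\hat f)\le f\le\min(1,\hat f)$. This gives the bound on $h_0$. With $\hat t=t(\hat\alpha)$, (1) gives

$$
\mathbb Ef(Z)^2\le\mathbb E\hat f(Z)^{1+\hat t}=D^{(\hat\alpha-1)(1+\hat t)+\rho(\hat\alpha)\hat t(1+\hat t)}=D^{-1}.
$$

For (iii), monotonicity lets us assume $\eta<t$. By the last two relations in (1),

$$
\begin{aligned}
h((1+\eta)\theta)&\ge f((1+t)\theta)\;\mathbb P\{Z\ge(t-\eta)\theta\}\\
&=D^{\alpha-1+\rho(1+2t)-\rho(t-\eta)^2+o(1)}=D^{-\alpha+\rho\eta(2t-\eta)+o(1)}.\qquad∎
\end{aligned}
$$

Define

$$
\mu_{ij}=\frac{\sqrt N\,W_{ij}}{\Delta\sqrt{v_iv_j}},\qquad H_{ij}=h(\mu_{ij})-h_0,\qquad \mathbf E=\widehat{\mathbf W}-h_0\mathbf{11}^\top-\mathbf H .
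$$

The entries of $\mathbf H$ lie in $[0,1]$ and vanish off the true edges.

**Lemma 5 (kernel concentration).** Fix a graph satisfying the conclusions of Lemma 1, and fix a set $\mathcal A$. Put $\lambda_i=1+\sum_{j\in\mathcal A}H_{ij}$ and $\lambda=\max_{i\in\mathcal A}\lambda_i$. W.o.p.,

$$
\Big|\sum_{j\in\mathcal A}E_{ij}\Big|=\tilde O(\sqrt{\lambda_i})\ \text{ for all }i\in[D],\qquad \|\mathbf E_{\mathcal{AA}}\|=\tilde O(\sqrt\lambda).
$$

*Proof.* *1) Standardization.* Let $\mathbf x_i$ be row $i$ after the addition in Step 3, divided by its population standard deviation. Each column then has covariance $\mathbf R$, the correlation matrix of $\mathbf G+\mathbf\Sigma+\mathbf{11}^\top/D$.

Set $\varepsilon_{ij}=\Delta^{-1/2}$ on edges and $\varepsilon_{ij}=\Delta^{-1}$ otherwise. By Lemma 1, the eigenvalues of $\mathbf R$ are $\Theta(1)$, and

$$
\sqrt NR_{ij}=\mu_{ij}+\tilde O(\varepsilon_{ij})\quad(i\ne j),\qquad \sum_{j\ne i}R_{ij}^2=\tilde O(1/\Delta). \tag{8}
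$$

Since $Dh_0=\tilde O(\Delta)$, $\Delta h_0=o(1)$ and $\lambda_i=O(\Delta)$, we also have

$$
\sum_{j\in\mathcal A}\varepsilon_{ij}(h_0+H_{ij})=\tilde O(\sqrt{\lambda_i}). \tag{9}
$$

Put $T_{ij}=\mathbf x_i^\top\mathbf u_j$. W.o.p., $\|\mathbf x_i\|=\sqrt N(1+\tilde O(1/\Delta))$. Given $\mathbf x_i$, the vector $(T_{ji})_{j\ne i}$ is Gaussian, with means $R_{ij}\|\mathbf x_i\|$, variances $1-R_{ij}^2$, and covariance at most $\mathbf R$.

Hence, w.o.p., $T_{ij}=\tilde O(1)$ and $\mathbf u_i^\top\mathbf u_j=\tilde O(1/\Delta)$ for all $i\ne j$. It follows that $\widehat W_{ij}$, $f(T_{ij})$ and $f(T_{ji})$ agree up to factors $1+\tilde O(1/\Delta)$.

*2) Row sums.* Condition on $\mathbf x_i$, with norm as above. Let

$$
F_i=\sum_{j\in\mathcal A\setminus\{i\}}f(T_{ji}),\qquad \Gamma_i=\Big(\sum_{j\in\mathcal A\setminus\{i\}}f(T_{ji})^2\Big)^{1/2}.
$$

Lemma 4 and (9) give $\mathbb EF_i=\sum_{j\in\mathcal A}(h_0+H_{ij})+\tilde O(\sqrt{\lambda_i})$ and $\mathbb E\Gamma_i^2=O(\lambda_i)$.

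As functions of $(T_{ji})_j$, $\Gamma_i$ is $\theta$-Lipschitz and $\|\nabla F_i\|\le\theta\Gamma_i$. Apply (F1) with $p=\ell^2$, first to $\Gamma_i$ and then to $F_i$. W.o.p.,

$$
\Gamma_i+|F_i-\mathbb EF_i|=\tilde O(\sqrt{\lambda_i}). \tag{10}
$$

In particular $F_i=\tilde O(\Delta)$. So passing among $\widehat W_{ij}$, $f(T_{ij})$ and $f(T_{ji})$ creates errors with absolute row sums $\tilde O(1)$. This proves the first claim.

For the second claim, number the nodes of $\mathcal A$ as $1,2,\dots$. By symmetry, it suffices to bound the strictly lower triangular matrix with entries $f(T_{ij})-h_0-H_{ij}$. Reveal $\mathbf x_1,\mathbf x_2,\dots$ in order, and let $\boldsymbol\xi_i=(f(T_{ij})1\{j<i\})_j$.

*3) Conditional means.* Given the past, $\mathbf x_i\sim\mathcal N(\mathbf y_i,\varsigma_i\mathbf I)$. By (8) and the eigenvalue bound on $\mathbf R$, $1-\varsigma_i=\tilde O(1/\Delta)$.

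For $j<i$, put $m_{ij}=\mathbf y_i^\top\mathbf u_j$. Given $\mathbf x_j$, this variable is Gaussian with mean $R_{ij}\|\mathbf x_j\|$ and variance at most $1-\varsigma_i$. So $m_{ij}=\mu_{ij}+\tilde O(\Delta^{-1/2})$ w.o.p. Use Taylor's formula on non-edges and Lemma 4(i) on edges to obtain

$$
\mathbb E_{i-1}\xi_{ij}=h_0+H_{ij}+h'(0)m_{ij}+\tilde O\big(\varepsilon_{ij}(h_0+H_{ij})+h_0\,1\{ij\in\mathcal E\}\big).
$$

By (9), the remainder has absolute row and column sums $\tilde O(\sqrt\lambda)$. Its spectral norm has the same bound.

Let $\mathbf U$ and $\mathbf Y$ have rows $\mathbf u_i$ and $\mathbf y_i$. The innovations $\mathbf x_i-\mathbf y_i$ are independent Gaussian vectors. Thus (F3) gives $\|\mathbf U\|=O(\sqrt{D/N})$ and $\|\mathbf Y\|=O(\sqrt D)$ w.o.p.

Taking the strictly lower triangular part of a matrix increases its norm by a factor $O(\ell)$, as one sees by splitting the triangle into dyadic blocks. So the linear term has norm

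$$
O\big(\ell\,\theta h_0\|\mathbf Y\|\|\mathbf U\|\big)=\tilde O(1).
$$

*4) The martingale.* It remains to bound $\sum_i\mathbf e_i(\boldsymbol\xi_i-\mathbb E_{i-1}\boldsymbol\xi_i)^\top$. We estimate its two quadratic variations on the preceding events. The first is diagonal, with entries at most $\mathbb E_{i-1}\|\boldsymbol\xi_i\|^2=O(\lambda)$. The second is $\sum_i\mathrm{Cov}_{i-1}(\boldsymbol\xi_i)$.

For jointly Gaussian $T,T'$ with fixed marginals and covariance $\gamma$, let $\Phi(\gamma)=\mathbb Ef(T)f(T')$. Gaussian integration by parts gives $\Phi'=\mathbb Ef'(T)f'(T')$ and $\Phi''=\mathbb Ef''(T)f''(T')$. Hence $|\Phi'|\le\theta^2\Phi$ and $|\Phi''|\le\theta^4\Phi$.

Write $\bar f_{ij}=\mathbb E_{i-1}f(T_{ij})$ and $\zeta_{ij}=\mathbb E_{i-1}f'(T_{ij})\le\theta\bar f_{ij}$. For distinct $j,k<i$, expansion at $\gamma=0$ yields

$$
\mathrm{Cov}_{i-1}(\xi_{ij},\xi_{ik})=\varsigma_i\,\zeta_{ij}\zeta_{ik}\,\mathbf u_j^\top\mathbf u_k+\tilde O(\Delta^{-2})\,\bar f_{ij}\bar f_{ik}. \tag{11}
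$$

Split $\boldsymbol\xi_i$ into its non-edge and edge coordinates. Its covariance is at most twice the sum of the two covariances.

On non-edges, $\bar f_{ij}=O(h_0)$ and the variances are $O(1/D)$. By (11), this covariance has norm

$$
\tilde O\big(1/D+h_0^2\|\mathbf U\|^2+Dh_0^2/\Delta^2\big)=\tilde O(1/D).
$$

Its sum over $i$ is $\tilde O(1)$.

There are $O(\Delta)$ edge coordinates. By (11), row $j$ of their covariance has absolute sum $\tilde O(\bar f_{ij})$. This covariance is therefore at most $\tilde O(1)\,\mathrm{diag}_j(\bar f_{ij}1\{ij\in\mathcal E\})$. Its sum over $i$ has norm $\tilde O(\lambda)$.

Finally, (10) gives a deterministic $B=\tilde O(\sqrt\lambda)$ with $\|\boldsymbol\xi_i\|\le B$ w.o.p. By Markov's inequality, w.o.p. all the conditional failure probabilities are at most $D^{-10}$. Setting $\boldsymbol\xi_i$ to zero on failure then changes its conditional mean and covariance by $O(D^{-9})$ in norm. Applying (F2) to the truncated martingale completes the proof. ∎

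*Proof of Theorem 1(i).* Call the nodes in the statement *easy*, and assume that there is at least one.

*1) The anchors.* By Lemma 1, $\hat v_i=v_i+\tilde O(\Delta^{-1/2})$ w.o.p. For each candidate pair $(s,I)$, let $\mathcal A^+$ consist of the nodes of group $s$ whose $v_i$ lies in $I$ enlarged by $\Delta^{-1/3}$ at both ends. Define $\mathcal A^-$ by shrinking $I$ in the same way.

Over the random offset, the expected number of levels within $\Delta^{-1/3}$ of some endpoint is $O(D\ell^2\Delta^{-1/3})$. So, with probability tending to one,

$$
\mathcal A^-\subseteq\mathcal A\subseteq\mathcal A^+,\qquad |\mathcal A^+\setminus\mathcal A^-|=o(D/\ell^3).
$$

Every fixed neighborhood of $v_-$ contains $\Omega(D)$ levels and meets $O(\ell^2)$ intervals. Hence an anchor set exists, and the left endpoint $v_{\mathcal A}$ of its interval tends to $v_-$.

Given the offset, the sets $\mathcal A^\pm$ are deterministic for each of the $O(\ell^2)$ candidates. We may therefore apply concentration bounds to them and take a union bound. In particular, $\mathcal A_k=\mathcal A\cap\mathcal C_k$ has size $(1+o(1))|\mathcal A|/K$.

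*2) Voting with the true anchor labels.* For a random edge weight $w$, put

$$
\bar h_i=\mathbb E_w\,h\Big(\frac{\sqrt N\,w}{\Delta\sqrt{v_iv_{\mathcal A}}}\Big).
$$

Suppose $i$ is easy or belongs to $\mathcal A^+$. The argument of $h$ then exceeds $(1+\epsilon/4)\theta$ with probability $\Omega(1)$. By Lemma 4, $\bar h_i\ge D^{-\alpha+\Omega(1)}\gg h_0$.

The interval has length $\ell^{-2}$, so Lemma 4(i) gives

$$
\mathbb E[H_{ij}\mid\mathbf z]=(1+o(1))\Pr(i,j)\,\bar h_i\qquad(j\in\mathcal A^+\setminus\{i\}).
$$

Apply Bernstein's inequality to the sums of $H_{ij}$ over $\mathcal A^\pm\cap\mathcal C_k$, whose means are $D^{\Omega(1)}$. Since $\mathbf H\ge0$, these sums enclose the sum over $\mathcal A_k$.

Given the graph and the labels, $\mathcal A$ is independent of the signals used in Step 3. Thus Lemma 5 applies to $\mathcal A$ and to each $\mathcal A_k$. With $\mathbf q_k=\mathbf 1_{\mathcal A_k}/|\mathcal A_k|$, we obtain

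$$
(\widehat{\mathbf W}\mathbf q_k)_i=h_0+(1+o(1))\,p_{ik}\bar h_i, \tag{12}
$$

where $p_{ik}$ is the edge probability from $i$ to $\mathcal A_k$. Since $a>b$ and $c>d$, the correct label wins by a margin $\Omega(a\bar h_i)$.

*3) Recovering the anchor labels.* On $\mathcal A^+$, we have $\bar h_i=(1+o(1))\bar h$ for a common value $\bar h$. Hence $\lambda=\Theta(a\bar h|\mathcal A|)=D^{\Omega(1)}$. Apply (F2) to $\mathbf H_{\mathcal A^+\mathcal A^+}$, restrict to $\mathcal A$, and use Lemma 5. This gives

$$
\widehat{\mathbf W}_{\mathcal{AA}}=h_0\mathbf{11}^\top+\mathbf M+\mathbf E',\qquad
M_{ij}=(1+o(1))\Pr(i,j)\bar h,\qquad \|\mathbf E'\|=\tilde O(\sqrt\lambda),
$$

where we set $\Pr(i,i)=a$.

After centering, this matrix is within $o(\lambda)$ of the centered version of $(a-b)\bar h\sum_k\mathbf 1_{\mathcal A_k}\mathbf 1_{\mathcal A_k}^\top$. That matrix has $K-1$ nonzero eigenvalues, all $\Theta(\lambda)$. Its eigenvector rows are constant on clusters, and rows of different clusters are $\Theta(|\mathcal A|^{-1/2})$ apart.

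By the Davis–Kahan theorem, the computed embedding is within $o(1)$ of this one in Frobenius norm, up to rotation. So is its constant-factor $k$-means approximation, by the triangle inequality. As in [25], Step 4 therefore mislabels $o(|\mathcal A|)$ anchors.

Suppose a voting round starts with $m=o(|\mathcal A|)$ wrong anchor labels, and let $\hat{\mathbf q}_k$ be its averaging vectors. Then $\hat{\mathbf q}_k-\mathbf q_k$ sums to zero, has absolute sum $O(m/|\mathcal A|)$, and has squared norm $O(m/|\mathcal A|^2)$.

Compare the resulting scores with (12). The term $h_0\mathbf{11}^\top$ causes no change, and $\mathbf M$ changes each score by $o(a\bar h)$. So an anchor is mislabeled only if its coordinate of some $\mathbf E'(\hat{\mathbf q}_k-\mathbf q_k)$ has size $\Omega(a\bar h)$. The number of such anchors is

$$
O\Big(\frac{\|\mathbf E'\|^2\,m}{(a\bar h|\mathcal A|)^2}\Big)=D^{-\Omega(1)}\,m .
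$$

All anchors are thus correct after $O(1)$ rounds. By (12), every later round labels all easy nodes correctly. ∎

## Appendix D: Remaining Proofs

*Proof of Theorem 2(i).* Use the prior of Appendix B. Fix $\mathbf z$, a pair $ij$, and the rest of the graph, which is typical w.o.p.

When an edge $ij$ of weight $w$ is present, increase both $v_i$ and $v_j$ by the coefficient $\kappa_j\le1/\Delta$ from Lemma 2. This changes the prior by $O(\ell/\Delta)=o(1)$ in total variation. For fixed $\mathbf v$, the covariances with and without the edge now differ by

$$
\kappa_j\big[\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top-(\mathbf g_i-\mathbf g_j)(\mathbf g_i-\mathbf g_j)^\top\big].
$$

As in (7), the whitened difference has squared Frobenius norm at most $(2+o(1))/(\Delta v_-)^2$.

Choose $r$ with $\tau/v_-^2<r<1-\alpha$. By (2), when the edge is present, the likelihood ratio exceeds $D^r$ with probability at most $D^{-rq+q(1+q)\tau/v_-^2+o(1)}$. This tends to zero for a small fixed $q$. So every statistic $\varphi_{ij}\in[0,1]$ satisfies

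$$
\mathbb E[\varphi_{ij}\mid ij\in\mathcal E]\le D^r\,\mathbb E[\varphi_{ij}\mid ij\notin\mathcal E]+o(1).
$$

Multiply by $\Pr(i,j)=O(\Delta/D)$ and sum over pairs to get

$$
\mathbb E\sum_{ij\in\mathcal E}\varphi_{ij}\le D^{-\Omega(1)}\,\mathbb E\sum_{i<j}\varphi_{ij}+o(D\Delta). \tag{13}
$$

W.o.p., $|\mathcal E|=\Theta(D\Delta)$. An estimate with more than $\ell D\Delta$ edges then has $\mathrm{FS}=O(1/\ell)$. For the other estimates, take $\varphi_{ij}=1\{ij\in\widehat{\mathcal E},\ |\widehat{\mathcal E}|\le\ell D\Delta\}$ in (13). This proves $\mathbb E\,\mathrm{FS}\to0$.

For the squared error, we may assume that $\widehat{\mathbf W}$ is symmetric with entries in $[0,1]$. Take $\varphi_{ij}=\widehat W_{ij}^2$. Since $\mathbb E\|\mathbf W\|_F^2=\Theta(D\Delta)$, Cauchy–Schwarz gives

$$
\mathbb E\langle\widehat{\mathbf W},\mathbf W\rangle=o\big(\mathbb E\|\widehat{\mathbf W}\|_F^2+\mathbb E\|\mathbf W\|_F^2\big).
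$$

Expanding the square proves the lower bound, and $\widehat{\mathbf W}=\mathbf 0$ attains it. ∎

*Proof of Theorem 2(ii).* Choose $r$ with $1-\alpha<r<\tau/v_-^2$. Keep the pairs with $\sqrt N\mathbf u_i^\top\mathbf u_j>\sqrt{2r\ell}$. By the first step of Lemma 5, each statistic is w.o.p. within $o(1)$ of an $\mathcal N(\mu_{ij},1)$ variable.

The expected number of false edges is at most $D^{2-r+o(1)}=o(D\Delta)$. A positive fraction of the true edges have weight near $1$ and both levels near $v_-$. Each of these is kept with probability $1-o(1)$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 1.* Condition on a typical graph. The signal covariance is at least a constant multiple of $\mathbf\Pi$ and has norm $O(1)$. By (F3), the least singular value of $\mathbf X$ is $\Omega(\sqrt D)$ w.o.p. Every unit vector in its span is then $\mathbf{Xq}$ with $\|\mathbf q\|^2=O(1/D)$. The projection of $\mathbf X$ onto $\mathcal T$ has expected squared Frobenius norm $O(N)$, which gives the claim. ∎

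*Proof of the upper bounds in Theorem 3.* Random guessing gives $\mathcal R\le1-1/K$.

Now let $N/D\to\infty$. By (F3) and Lemma 1, the sample covariance with its diagonal removed is within $o(1)$ of $\bar{\mathbf L}^\dagger-\mathbf I$ in spectral norm, w.o.p. Restrict both matrices to the vectors orthogonal to all group indicators. This is the fairness constraint of [3] together with centering.

On that space, the eigenvalues of $\mathbf I-\bar{\mathbf L}$ are, up to $o(1)$ and a common factor $\Theta(1/a)$:

- $(a-b)+(S-1)(c-d)$ on $\mathcal T$;
- $(a-b)-(c-d)$ on the remaining cell-constant vectors, if there are any;
- $0$ on vectors that sum to zero in every cell.

The first is the largest, by a gap of order one after scaling. The map $x\mapsto x/(1-x)$ preserves this order. So $\mathcal T$ is the top eigenspace of the restricted matrix $\bar{\mathbf L}^\dagger-\mathbf I$, with a gap of order one. The Davis–Kahan and $k$-means argument of Appendix C gives $\mathbb E\,\mathrm{CE}\to0$. ∎
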